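\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}{\overline{c}}

\begin{document}
\begin{frontmatter}

\title{The Finite-Sample Stability Guarantee for Reinforcement Learning: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a two-step proof of the theorem of Han, Zhang, Liu, Zhou, Wang and Pan that infers mean square stability from finitely many sampled trajectories. The sampled Lyapunov drift telescopes along each trajectory, and the resulting lower bound shows that the drift condition and the horizon condition of the theorem never hold together. The theorem is therefore true as stated, with all its constants, but it is true vacuously. The proof uses no concentration inequality, mixing estimate or earlier stability theorem. The same lower bound gives a short proof, with better constants, of the non-vacuous confidence estimate behind the original argument. Finally, we show that no other horizon condition removes the vacuity: whenever the drift condition can be met, a system that is not mean square stable meets it with probability arbitrarily close to one.
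\end{abstract}
\end{frontmatter}

\section{Introduction}

Reinforcement learning (RL) produces controllers from sampled trajectories, and it is natural to ask whether those trajectories can also certify closed-loop stability. Most work on this question relies on Lyapunov functions. In \cite{perkins}, the agent was restricted to switching among controllers designed with Lyapunov knowledge. In \cite{berkenkamp}, a decrease condition was checked on a grid by means of a learned model, and \cite{chang} trained a neural Lyapunov function together with the controller. In \cite{han2020}, the pointwise conditions were replaced by one inequality averaged over the long-run state distribution. A critical examination of a different stabilizing actor-critic scheme can be found in \cite{osinenko}.

Recently, Han et al.\ \cite[Theorem~1]{han2026} stated a finite-sample version of the averaged criterion. If the empirical drift over $M$ trajectories of length $T$ is at most $-\epsilon$, and $T$ is large enough in terms of $\epsilon$, the system is mean square stable with an explicit probability. Their proof combines three lemmas: an infinite-sample stability criterion quoted from \cite{han2020}, a mixing estimate for the finite-horizon bias, and a deviation bound from Hoeffding's inequality. We are not aware of any other proof.

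Our only tool is the summation of a drift along a trajectory, which is classical. It underlies the comparison theorem for Markov chains \cite[Chapter~14]{meyn}, bounds on stationary expectations \cite{glynn}, and certificates for long-run average costs \cite{kordabad}. The closest earlier use is in \cite{han2026} itself, where the expected drift is telescoped to compute a policy gradient. To our knowledge, its consequence for the finite-sample stability theorem has not been pointed out.

The contributions are the following:
\begin{enumerate}
\item We prove \cite[Theorem~1]{han2026}, with unchanged hypotheses and constants, in two elementary steps. The proof shows that no data set satisfies the hypotheses.
\item We give a short proof of a stronger form of the confidence estimate on which the original argument rests. This estimate is not vacuous, and it bounds the steady-state cost.
\item We determine exactly when the drift condition can be met, and show that it then gives no positive confidence of mean square stability. The vacuity is thus not the result of a misprinted constant.
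\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the entire proof of the theorem and does not depend on what follows it. Section~\ref{sec:cost} treats the confidence estimate, and Section~\ref{sec:examples} gives the examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement}

As in \cite{han2026}, consider the Markov decision process
\begin{equation}\label{eq:system}
s_{t+1}\sim P(\cdot|s_t,a_t),\quad a_t\sim\pi(\cdot|s_t),\quad t\geq1,
\end{equation}
with states in $\mathcal{S}\subseteq\mathbb{R}^n$, finitely many actions, and an initial state $s_1$ of density $\rho$. We allow $P$ to be any Markov kernel, which includes the transition densities of \cite{han2026}. Write $P_\pi$ for the closed-loop kernel and $p_t$ for the law of $s_t$. For a fixed $\cb>0$, let $c(s):=\min(\Vert s\Vert_2^2,\cb)$.

\begin{definition}\label{def:mss}
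System \eqref{eq:system} is mean square stable (MSS) if, for some $b>0$, one has $\E\Vert s_t\Vert_2^2\to0$ from every initial state with $\Vert s_1\Vert_2^2\leq b$.
\end{definition}

Only the data are random, since a given closed loop either is or is not MSS. A test therefore guarantees MSS \emph{with probability at least $\delta$} if the event that the data pass while the system is not MSS has probability at most $1-\delta$. The proof in Section~\ref{sec:main} holds for each realization of the data, so it does not depend on this convention.

\subsection{Sample-based stability analysis}

The assumptions of \cite{han2026} are as follows. Here $\Vert\cdot\Vert_1$ is the total variation norm, normalized to agree with the $L_1$-norm on densities.

\begin{assumption}\label{as:1}
The closed loop has a unique stationary distribution $q_\pi$, and $p_t\to q_\pi$.
\end{assumption}

\begin{assumption}\label{as:2}
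For some $b>0$, the density $\rho$ is positive on $\{s: c(s)\leq b\}$.
\end{assumption}

\begin{assumption}\label{as:3}
For some $\gamma\in(0,1)$, every policy satisfies $\sum_{t=1}^T\Vert p_t-q_\pi\Vert_1\leq2T^\gamma$ for all $T\geq1$.
\end{assumption}

A Lyapunov candidate is a measurable function $L:\mathcal{S}\to\mathbb{R}_+$ such that, for positive constants $\alpha_1,\alpha_2$,
\begin{equation}\label{eq:sandwich}
\alpha_1c(s)\leq L(s)\leq\alpha_2c(s),\quad s\in\mathcal{S}.
\end{equation}
The data are $M$ trajectories $(s_{1,m},\dots,s_{T+1,m})$, each with $T\geq1$ transitions. For $\alpha_3>0$, the sampled drift is
\[
\Delta L(s_{t,m}):=L(s_{t+1,m})-L(s_{t,m})+\alpha_3c(s_{t,m}).
\]
The empirical drift and the empirical cost are
\begin{align*}
\Delta L_{M,T}&:=\frac1{MT}\sum_{m=1}^M\sum_{t=1}^T\Delta L(s_{t,m}),\\
c_{M,T}&:=\frac1{MT}\sum_{m=1}^M\sum_{t=1}^Tc(s_{t,m}).
\end{align*}
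Finally, put $b_1:=(\alpha_2+\alpha_3)\cb$ and $b_2:=(2\alpha_2+\alpha_3)\cb$.

\section{Finite-sample stability analysis}\label{sec:main}

The idea is that a function with values in $[0,\alpha_2\cb]$ can lose at most $\alpha_2\cb$ along a trajectory, however long the trajectory is.

\begin{lemma}\label{lem:tele}
If \eqref{eq:sandwich} holds, then every data set satisfies
\begin{equation}\label{eq:lower}
\Delta L_{M,T}\geq\alpha_3c_{M,T}-\frac{\alpha_2\cb}{T}.
\end{equation}
\end{lemma}

\begin{proof}
The sum over $t$ telescopes, so
\begin{equation}\label{eq:tele}
\begin{aligned}
\Delta L_{M,T}={}&\alpha_3c_{M,T}\\
&+\frac1{MT}\sum_{m=1}^M\big(L(s_{T+1,m})-L(s_{1,m})\big).
\end{aligned}
\end{equation}
Now use $0\leq L\leq\alpha_2\cb$.
\end{proof}

This is all that the main theorem of \cite{han2026} requires.

\begin{theorem}\label{thm:main}
{\rm\cite[Theorem~1]{han2026}}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $L$ satisfy \eqref{eq:sandwich}. Suppose that, for $M$ trajectories of $T$ steps and some $\epsilon,\alpha_3>0$,
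\begin{equation}\label{eq:horizon}
T\geq\left(\frac{b_1}{\epsilon}\right)^{\frac1{1-\gamma}}
\end{equation}
and
\begin{equation}\label{eq:test}
\Delta L_{M,T}\leq-\epsilon.
\end{equation}
Then system \eqref{eq:system} is MSS with probability at least
\begin{equation}\label{eq:bound}
1-\exp\left(-2M\left(\frac{\epsilon-2T^{\gamma-1}b_1}{b_2}\right)^2\right).
\end{equation}
A confidence $\delta\in(0,1)$ is reached under the requirement
\begin{equation}\label{eq:size}
M(\epsilon-T^{\gamma-1}b_1)^2\geq2b_2^2\log\frac1{1-\delta},
\end{equation}
whose dependence on $\delta$ is $\mathcal{O}(\log\frac1{1-\delta})$.
\end{theorem}

\begin{proof}
By \eqref{eq:horizon}, $b_1\leq\epsilon T^{1-\gamma}\leq\epsilon T$. Since $c_{M,T}\geq0$, Lemma~\ref{lem:tele} gives
\begin{equation}\label{eq:key}
\Delta L_{M,T}\geq-\frac{\alpha_2\cb}{T}>-\frac{b_1}{T}\geq-\epsilon,
\end{equation}
so \eqref{eq:test} fails. The event that the hypotheses hold while the system is not MSS is therefore empty. Hence the guarantee holds with probability $1$, which is at least \eqref{eq:bound} and at least $\delta$, for every $M$.
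\end{proof}

\begin{remark}
Theorem~\ref{thm:main} never certifies an unstable system because it never certifies any system. As \eqref{eq:key} is deterministic, this remains so when $L$, $\alpha_3$, $\epsilon$ and $\pi$ depend on the data. Taking expectations in Lemma~\ref{lem:tele} shows that it also remains so when \eqref{eq:test} is imposed on $\E\Delta L_{M,T}$, as in the stopping rule of \cite[Algorithm~1]{han2026}.
\end{remark}

\begin{remark}
In \cite{han2026}, \eqref{eq:size} is worded as a condition that $M$ and $T$ must meet. We have read it as a sufficient sample size, since no lower bound is argued there. If it is read instead as a further consequence of \eqref{eq:horizon} and \eqref{eq:test}, it follows equally from their incompatibility.
\end{remark}

\section{Steady-state cost with probabilistic guarantee}\label{sec:cost}

The proof in \cite{han2026} passes through an estimate that is meaningful whether or not \eqref{eq:test} holds. It compares $\Delta L_{M,T}$ with $\E_{\mu_\pi}\Delta L$, where $\mu_\pi:=\lim_{T\to\infty}\frac1T\sum_{t=1}^Tp_t$ and
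\[
\Delta L(s):=\E_{s'\sim P_\pi(\cdot|s)}L(s')-L(s)+\alpha_3c(s).
\]
In this section, we recover that estimate from Lemma~\ref{lem:tele} as well. We use Hoeffding's inequality \cite{hoeffding}: if $X$ is the average of $M$ independent random variables in $[0,\cb]$, then $\mathbb{P}(X\leq\E X-\cb u)\leq e^{-2Mu^2}$ for all $u\geq0$.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{as:1} and \ref{as:3} hold, let the $M$ trajectories be drawn independently under a fixed policy, and let $u\geq0$. With probability at least $1-e^{-2Mu^2}$,
\begin{equation}\label{eq:cost}
\E_{q_\pi}c<c_{M,T}+\cb\,(T^{\gamma-1}+u).
\end{equation}
On the same event, for all $L$ satisfying \eqref{eq:sandwich} and all $\alpha_3>0$,
\begin{equation}\label{eq:drift}
\E_{\mu_\pi}\Delta L<\Delta L_{M,T}+b_1T^{\gamma-1}+\alpha_3\cb u.
\end{equation}
\end{theorem}

\begin{proof}
Since $|c-\cb/2|\leq\cb/2$, Assumption~\ref{as:3} gives
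\[
\E_{q_\pi}c-\E c_{M,T}\leq\frac{\cb}{2T}\sum_{t=1}^T\Vert p_t-q_\pi\Vert_1\leq\cb\,T^{\gamma-1}.
\]
Hoeffding's inequality, applied to the $M$ time averages of $c$, now yields \eqref{eq:cost}. Assumption~\ref{as:3} also gives $\mu_\pi=q_\pi$. By stationarity the two terms in $L$ cancel, so
\begin{equation}\label{eq:stationary}
\E_{\mu_\pi}\Delta L=\alpha_3\E_{q_\pi}c.
\end{equation}
To obtain \eqref{eq:drift}, multiply \eqref{eq:cost} by $\alpha_3$ and use \eqref{eq:lower} with $T^{-1}\leq T^{\gamma-1}$.
\end{proof}

For fixed constants satisfying \eqref{eq:horizon}, the choice $u=(\epsilon-b_1T^{\gamma-1})/(\alpha_3\cb)$ is nonnegative and gives
\begin{equation}\label{eq:better}
\begin{aligned}
&\mathbb{P}\big(\E_{\mu_\pi}\Delta L<\Delta L_{M,T}+\epsilon\big)\\
&\quad\geq1-\exp\left(-2M\left(\frac{\epsilon-T^{\gamma-1}b_1}{\alpha_3\cb}\right)^2\right).
\end{aligned}
\end{equation}
The argument in \cite{han2026} bounds this same probability from below by \eqref{eq:bound}. It applies Hoeffding's inequality with deviation $\epsilon-2T^{\gamma-1}b_1$, so it needs $\epsilon\geq2T^{\gamma-1}b_1$, which is more than \eqref{eq:horizon} provides. In that range \eqref{eq:better} is stronger, because $\alpha_3\cb<b_2$. Moreover, \eqref{eq:better} holds throughout \eqref{eq:horizon}, and its right-hand side is at least $\delta$ under \eqref{eq:size}. Thus \eqref{eq:size} is also a sufficient sample size for a non-vacuous statement.

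\begin{remark}
We do not pass from \eqref{eq:drift} to MSS through \cite[Lemma~1]{han2026}, whose drift hypothesis is $\E_{\mu_\pi}\Delta L\leq0$. By \eqref{eq:stationary}, this hypothesis says exactly that $q_\pi$ is the point mass $D_0$ at the origin. That is impossible for transitions with Lebesgue densities, and it does not imply MSS for general kernels.

To see the latter, let $s_1$ be standard normal and $s_{t+1}=\xi_ts_t$. The $\xi_t$ are independent, equal to $0$ with probability $1/2$, and otherwise centered normal with variance $4$. Each step halves the mass outside the origin, so $q_\pi=D_0$ and
\[
\sum_{t=1}^T\Vert p_t-D_0\Vert_1=4(1-2^{-T})\leq2T^{2/3}.
\]
Assumptions~\ref{as:1}--\ref{as:3} hold, yet $\E[s_t^2\,|\,s_1]=2^{t-1}s_1^2$.
\end{remark}

\section{Examples}\label{sec:examples}

One might hope to make Theorem~\ref{thm:main} informative by relaxing \eqref{eq:horizon}. The next result rules this out. It hides the instability in a rare event, a device familiar from \cite{bahadur}.

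\begin{proposition}\label{prop:sharp}
Fix $M,T\geq1$, $\gamma\in(0,1)$ and positive constants $\cb$, $\epsilon$, $\alpha_3$ and $\alpha_1\leq\alpha_2$.
\begin{enumerate}
\item[(i)] If $\epsilon T>(\alpha_2-\alpha_3)\cb$, then \eqref{eq:test} fails for every data set and every $L$ satisfying \eqref{eq:sandwich}.
\item[(ii)] If $\epsilon T\leq(\alpha_2-\alpha_3)\cb$, then for each $\eta\in(0,1)$ there is a scalar system that satisfies Assumptions~\ref{as:1}--\ref{as:3}, is not MSS, and meets \eqref{eq:test} for $L=\alpha_2c$ with probability at least $(1-\eta)^{M(T+1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In \eqref{eq:tele}, discard the nonnegative terms that belong to times $t\geq2$. This gives
\[
T\Delta L_{M,T}\geq-\frac{\alpha_2-\alpha_3}{M}\sum_{m=1}^Mc(s_{1,m}).
\]
The right-hand side is at least $-\max(\alpha_2-\alpha_3,0)\cb$, which exceeds $-\epsilon T$.

(ii) Let $U$ be uniform on $\mathcal{S}=[-2\sqrt{\cb},2\sqrt{\cb}]$ and let $V$ be uniform on $[\sqrt{\cb},2\sqrt{\cb}]$. For all $s$ and $a$, set
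\begin{align*}
\rho&=(1-\eta)V+\eta U,\\
P(\cdot|s,a)&=\nu:=(1-\eta)D_0+\eta U.
\end{align*}
Under every policy, $\nu$ is the unique stationary distribution and $p_t=\nu$ for $t\geq2$. The sum in Assumption~\ref{as:3} is thus at most $2$, and $\rho$ has a positive density on $\mathcal{S}$, so all three assumptions hold. From every initial state, $\E s_t^2=4\eta\cb/3$ for $t\geq2$, so the system is not MSS.

With probability at least $(1-\eta)^{M(T+1)}$, all trajectories have $c(s_{1,m})=\cb$ and $s_{2,m}=\dots=s_{T+1,m}=0$. On this event, \eqref{eq:tele} gives $\Delta L_{M,T}=-(\alpha_2-\alpha_3)\cb/T\leq-\epsilon$.
\end{proof}

\begin{remark}
When the inequality in (ii) is strict, the transitions can be given Lebesgue densities. Replace $D_0$ by the uniform law on $[-r,r]$. On the corresponding event, $\Delta L_{M,T}$ increases by at most $(\alpha_2+\alpha_3)r^2$, so \eqref{eq:test} still holds for small $r$.
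\end{remark}

The Cartpole experiment of \cite{han2026} is consistent with these results. It uses $T=250$, $\epsilon=10^{-4}$, $\alpha_3=0.005$, $\cb=1000$ and $L\geq0.01c$, so that $\alpha_2\geq0.01$. Condition \eqref{eq:horizon} would require $T\geq b_1/\epsilon\geq1.5\times10^5$, whatever the value of $\gamma$. The experiment therefore lies outside Theorem~\ref{thm:main}, and its parameters fall under case (ii). This does not bear on the observed performance of the learned controller.

\section{Conclusion and discussion}

We have proved the finite-sample stability theorem of \cite{han2026} by telescoping the sampled drift. The proof is short because the theorem asks a bounded function to decrease by more than its range. Under the same assumptions, no other horizon condition turns the drift test into a usable certificate of mean square stability. What the data do certify is the bound \eqref{eq:cost} on the steady-state clipped cost, which needs no Lyapunov function. A finite-sample certificate of exact mean square stability would call for further structure, such as a parametric model class that excludes the rare transitions used in Proposition~\ref{prop:sharp}.

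\end{document}
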